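# SELECTION CONSISTENCY AT THE OPTIMAL SIGNAL STRENGTH WITHOUT A SPARSITY CONDITION IN THE HIGH-DIMENSIONAL ADDITIVE HAZARDS MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing selection consistency results for the additive hazards model require the number $d_0$ of relevant covariates to be of smaller order than $\sqrt n$. We show that this barrier is real for the usual estimators and that it can be removed. When $d_0\gg\sqrt{n\log p}$, the Lasso, SCAD, MCP and even the oracle Lin–Ying estimator can miss the signs of coefficients far above $\sqrt{\log p/n}$. We propose a multistage weighted Lasso whose linear term is corrected between stages. For sub-Gaussian time-dependent covariates and a bounded hazard, it recovers all signs once the nonzero coefficients exceed a constant multiple of $\sqrt{\log p/n}$. This order is optimal, and no sparsity or irrepresentable condition is needed. For covariates that are only bounded coordinatewise, a second estimator attains the same signal strength for $d_0$ up to order $n/(\log p\log^3 n)$.

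**Key words and phrases:** Bias correction; high-dimensional covariates; multistage Lasso; oracle inequalities; sign consistency; survival analysis.

## 1. Introduction

The additive hazards (AH) model describes the effects of risk factors on a censored survival time through hazard differences. Lin and Ying (1994) showed that its coefficients solve a linear estimating equation. The associated quadratic loss is easily combined with the Lasso (Tibshirani, 1996), SCAD (Fan and Li, 2001) or MCP (C.-H. Zhang, 2010). This makes the model attractive in genomic studies, where the aim is to identify $d_0$ relevant covariates among $p\gg n$ candidates. See Leng and Ma (2007), Martinussen and Scheike (2009) and Gaïffas and Guilloux (2012).

For linear regression this problem is well understood. Under sparse eigenvalue conditions, concave penalties recover the support once the nonzero coefficients exceed a multiple of $\sqrt{\log p/n}$ (C.-H. Zhang, 2010; T. Zhang, 2013). The proofs show that the estimator reaches the oracle, that is, least squares on the true support.

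Much less is known for the AH model. Lin and Lv (2013) proved selection consistency for $d_0=o(\sqrt n)$, under $\ell_\infty$ bounds on blocks of the population Hessian and its inverse. Zhang, Huang, Sun and Zhou (2017), whose paper is our starting point, analyzed the weighted Lasso and its multistage version. Their constant lower bounds for the compatibility and cone invertibility factors need $d_0^2\log p/n$ to be small, and their sign consistency theorem assumes irrepresentable conditions on the sample Hessian. In this model the Hessian depends on the outcomes through the risk sets, so it is not clear that the linear theory has an analogue.

This article determines, up to a constant factor, the signal strength that exact selection requires.

1. For sub-Gaussian covariates, a sequence of weighted Lasso fits recovers all signs at signal strength $C\sqrt{\log p/n}$, with no condition on $d_0$ (Theorem 2). It satisfies an oracle inequality for every coefficient vector (Theorem 1).
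2. For bounded covariates, the same signal strength suffices for nearly linear $d_0$ (Theorem 3).
3. No estimator succeeds at a smaller order of signal strength (Theorem 4).
4. Penalizing the Lin–Ying loss in the usual way cannot give these results. The oracle itself can have a bias of order $d_0/n$ in one coordinate, enough to reverse a sign (Theorem 5).

Several ingredients come from other work. The analysis of one weighted Lasso stage follows Huang and Zhang (2012) and T. Zhang (2013). Losses with a shifted linear term are used in distributed estimation (Wang et al., 2017; Jordan et al., 2019). Our correction is a version of the recursive gradient estimator of Nguyen et al. (2017), and its use of fresh batches resembles the golfing scheme of Gross (2011). Theorem 3 exploits the noise level of the multi-task group Lasso (Lounici et al., 2011).

Bias of order $d_0/n$ is known in misspecified least squares (Mammen, 1993). For a known set of variables it can be reduced by explicit corrections (Robins et al., 2008; Chang et al., 2023). The difficulty here is that the set is unknown, and the bias can hide its members.

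Section 2 describes the model and the estimator. Section 3 gives the oracle inequalities, and Section 4 treats selection consistency and its limits. Section 5 has concluding remarks. The proofs are in the Appendix.

## 2. AH model with a corrected weighted $\ell_1$ criterion

We observe i.i.d. processes $\{N_i(t),Y_i(t),Z_i(t);\,0\le t\le1\}$, $i=1,\dots,n$. Here $N_i$ is a counting process with $N_i(1)\le1$, $Y_i$ is a predictable at-risk indicator, and $Z_i$ is a predictable $p$-vector of covariates. The intensity of $N_i$ is $Y_i(t)h_i(t)$, where
$$h_i(t)=\lambda_0(t)+\beta_0'Z_i(t).\tag{2.1}$$
Let $M_i(t)=N_i(t)-\int_0^tY_ih_i\,du$, and let $d_0$ be the number of nonzero entries of $\beta_0$. With $\bar Z(t)$ the mean over the risk set, the Lin–Ying loss is $b'Ab/2-a'b$, where
$$A=\frac1n\sum_{i=1}^n\int_0^1Y_i(Z_i-\bar Z)^{\otimes2}dt,\qquad a=\frac1n\sum_{i=1}^n\int_0^1(Z_i-\bar Z)\,dN_i.\tag{2.2}$$

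To obtain independent summands, we arrange the subjects in disjoint pairs. For the pair $(1,2)$, put
$$X(t)=Y_1(t)Y_2(t)\{Z_1(t)-Z_2(t)\},\qquad G=\int_0^1X^{\otimes2}dt,\qquad g=\int_0^1X\,(dN_1-dN_2).$$
Let $\Sigma=EG$ and $\|u\|=(u'\Sigma u)^{1/2}$. We write $|\cdot|_q$ for the $\ell_q$ norm, $e_j$ for a coordinate vector, and $\Sigma_S$ for a principal submatrix. Subvectors are padded with zeros when necessary. We use the following conditions, with $H\ge1$.

**(C1)** $0\le h_i(t)\le H$ whenever $Y_i(t)=1$, $\Lambda_{\min}(\Sigma)\ge1$, and $\max_j\Sigma_{jj}\le K^2$.

**(C2)** $E\int_0^1\exp\{(u'X(t))^2/\nu^2\}\,dt\le2$ whenever $\|u\|=1$.

**(C3)** $|X(t)|_\infty\le K$ for all $t$.

We have $\Sigma=2\int_0^1\{EY(t)\}^2\operatorname{Cov}\{Z(t)\mid Y(t)=1\}dt$. Hence, up to the choice of units, (C3) and the eigenvalue bound follow from the conditions under which Zhang et al. (2017, Theorem 3) obtain constant factors. The bound on the hazard is an additional assumption. The largest eigenvalue of $\Sigma$ need not be bounded, and neither $\lambda_0$ nor the covariate paths need be smooth.

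**Lemma 1.** *Under (C1), $Eg=\Sigma\beta_0$, $|\beta_0'X(t)|\le H$, $|\beta_0|_2\le\|\beta_0\|\le H$, and $E\{u'(g-G\beta_0)\}^2\le2H\|u\|^2$. If (C2) also holds, the sub-exponential norms of $u'g$ and $u'Gv$ are at most $C\|u\|$ and $C\|u\|\|v\|$.*

Throughout, $n,p\ge3$ and $0<\epsilon<1$. Positive constants $c,C,C_0,\dots$ depend only on those of $H,K,\nu$ that appear in the conditions in force. Set
$$\ell=\log(np/\epsilon),\qquad\lambda=C_0\sqrt{\ell/n},\qquad w(x)=\{1-x/(400\lambda)\}_+ .$$
Thus $\lambda w$ is the derivative of an MCP penalty.

**The estimator.** Let $J=\lceil\log_2(n/\ell)\rceil$. Form disjoint batches of
$$n_0=\lfloor n/4\rfloor,\qquad n_k=\lfloor (n/8)(2^{-k}+J^{-1})\rfloor,\quad k=1,\dots,J,$$
pairs, and let $(G_k,g_k)$ be the average of $(G,g)$ over batch $k$. Start from $b^0=0$ and $c^0=g_0$. For $k=0,\dots,J-1$, compute
$$b^{k+1}\in\arg\min_b\Big\{\tfrac12b'G_0b-b'c^k+\lambda\sum_{j=1}^pw(|b_j^k|)|b_j|\Big\},\tag{2.3}$$
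$$c^{k+1}=c^k+(G_0-G_{k+1})(b^{k+1}-b^k).\tag{2.4}$$
Ties are resolved measurably. As a safeguard, we stop and return $\hat\beta=b^k$ if (2.3) has no solution, or if $\Delta=b^{k+1}-b^k$ violates
$$(\Delta'G_0\Delta)^{1/2}+\frac{\lambda}{20H}|\Delta|_1\le8H2^{-k}.\tag{2.5}$$
Otherwise we return $\hat\beta=b^J$.

Without (2.4), this is the usual multistage method. With it, the gradient of the quadratic part of (2.3) at $b^k$ is
$$-g_0+\sum_{i=1}^kG_i(b^i-b^{i-1}).$$
Each $G_i$ multiplies a vector that is independent of it. The gradient therefore equals $\Sigma(b^k-\beta_0)$ plus a martingale. The steps shrink geometrically, so the late batches can be small without raising the noise level above order $n^{-1/2}$.

## 3. Non-asymptotic oracle inequalities

For $0<\mu\le1$, let $\|u\|_\mu=\|u\|+\mu|u|_1$. We call a nonnegative definite matrix $\bar G$ *$\mu$-regular* if
$$|u'(\bar G-\Sigma)v|\le\|u\|_\mu\|v\|_\mu/200\quad\text{for all }u,v\in\mathbb R^p.\tag{3.1}$$

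**Lemma 2.** *Assume (C1). The average of $m$ independent copies of $G$ is $\mu$-regular with probability at least $1-e^{-\ell}$ in each of the following cases:*

*(i) (C2) holds and $m\mu^2\ge C\ell$;*

*(ii) (C3) holds and $m\mu^2\ge C\ell\log^2(e/\mu)$.*

The next lemma is deterministic. It compares a weighted Lasso solution with any vector at which the gradient is small.

**Lemma 3.** *Assume (C1), let $G_0$ be $\mu$-regular, and let $Q(b)=b'G_0b/2-b'c+\lambda\sum_jw_j|b_j|$ with $0\le w_j\le1$. Suppose that, for index sets $S$ and $I$, $w_j=0$ on $S\setminus I$ and $w_j\ge1/2$ outside $S\cup I$. Let $o$ be supported on $S$, with $G_0o-c=y+z$, where*
$$y_S=0,\qquad\max_j|y_j|\le\lambda/4,\qquad|z'v|\le\eta\|v\|_\mu\ \text{ for all }v.$$
*Put $r=\lambda|I|^{1/2}+\eta$. If $\mu|S|^{1/2}\le1/8$ and $\mu r\le\lambda/16$, then $Q$ has a minimizer, and every minimizer $b$ satisfies $\|b-o\|_\mu\le10r$.*

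These lemmas lead to an oracle inequality for an arbitrary $\beta_0$. Define
$$S=\{j:|\beta_{0j}|\ge800\lambda\},\qquad\omega=\|\beta_{0,S^c}\|,\qquad\hat S=\{j:|\hat\beta_j|\ge400\lambda\}.$$

**Theorem 1.** *Assume (C1) and (C2). There are constants $C_0$ and $C$ such that, if $n\ge C\ell$, then with probability at least $1-\epsilon$,*
$$\|\hat\beta-\beta_0\|\le C\sqrt{\frac{|S|+\ell}{n}}+39\,\omega,\qquad|\hat S\,\triangle\,S|\le\frac{\omega^2}{\lambda^2}.\tag{3.2}$$

**Remark 1.** Each large coefficient contributes order $1/n$ to the squared error, rather than $\log p/n$. The second inequality bounds the false and missed selections together. It also bounds the size of the selected model $\hat S$.

## 4. Selection consistency

The following theorem is our main result.

**Theorem 2.** *Under the conditions of Theorem 1, suppose that*
$$\min_{j:\,\beta_{0j}\ne0}|\beta_{0j}|\ge800\lambda.\tag{4.1}$$
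*Then, with probability at least $1-\epsilon$, the safeguard is never triggered and*
$$\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta_0),\qquad|\hat\beta-\beta_0|_\infty\le\lambda,\qquad\|\hat\beta-\beta_0\|\le C\sqrt{(d_0+\ell)/n}.$$
*Moreover, for each fixed $u$ with $|u|_2=1$ and each $1\le x\le\ell$,*
$$P\Big[|u'(\hat\beta-\beta_0)|>C\{\sqrt{x/n}+(\ell/n)^2\}\Big]\le\epsilon+4e^{-x}.$$

**Remark 2.** For $p\ge n$ and $\epsilon=1/p$, the bound in (4.1) is of order $\sqrt{\log p/n}$. No assumption on $d_0$ is needed because Lemma 1 and (4.1) already give $d_0\le H^2/(800\lambda)^2$, which is of order $n/\log p$. The theorem covers this whole range.

**Remark 3.** Condition (C1) restricts the hazard only at covariate values that occur. It therefore allows many small effects and unbounded $|\beta_0|_1$, which would be excluded if the hazard had to be bounded on a whole cube. An example is a Gaussian covariate vector conditioned on $|\beta_0'Z|\le1$, with $|\beta_0|_2$ bounded.

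Dictionaries of basis functions or interactions often satisfy (C3) but not (C2). Under (C3) alone, $u'Gv$ can have variance of order $d_0$ for unit vectors with $d_0$ nonzero entries, and the noise added by (2.4) can be too large. For this case we penalize a whole sequence of corrected fits at once.

Let $L=2\lceil\log_2n\rceil$. Take batch $0$ with $\lfloor n/4\rfloor$ pairs and batches $1,\dots,L$ with $m=\lfloor n/(4L)\rfloor$ pairs each. Let $\pi_1,\dots,\pi_L$ sum to one, with $\pi_k\propto\min(1,4^{k-L/2})$. For a matrix $B=(b^1,\dots,b^L)\in\mathbb R^{p\times L}$, put $b^0=0$ and
$$|B_j|=\Big\{\sum_{k=1}^L\pi_k(b_j^k)^2\Big\}^{1/2},\qquad c^k(B)=g_k+(G_0-G_k)b^{k-1}.$$
Initially, all columns of $B$ equal one minimizer of $b'G_0b/2-b'g_0+\lambda|b|_1$. Then, $L/2$ times, replace $B$ by a minimizer over $V=(v^1,\dots,v^L)$ of the convex function
$$\sum_{k=1}^L\pi_k\Big\{\tfrac12(v^k)'G_0v^k-(v^k)'c^k(B)\Big\}+\lambda\sum_{j=1}^pw(|B_j|)\,|V_j|.\tag{4.2}$$
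Finally, let $\check\beta_j=\sum_k\pi_kb_j^k$ if $|B_j|\ge400\lambda$, and $\check\beta_j=0$ otherwise. If some minimizer fails to exist, let $\check\beta=0$.

**Theorem 3.** *Assume (C1) and (C3). There are constants $C_0$ and $c$ such that, if (4.1) holds and $1\le d_0\le cn/(\ell\log^3n)$, then with probability at least $1-\epsilon$,*
$$\operatorname{sgn}(\check\beta)=\operatorname{sgn}(\beta_0),\qquad|\check\beta-\beta_0|_\infty\le\lambda.$$

A standard argument shows that the order of (4.1) cannot be improved.

**Theorem 4.** *Let $H\ge2$, $K\ge8$, $\nu\ge10$ and $\log p\le n$. There are $p$ models satisfying (C1)–(C3), each with one nonzero coefficient of size $\sqrt{\log p/(128n)}$, such that every estimator misses $\operatorname{sgn}(\beta_0)$ with probability at least $3/4-\log2/\log p$ in one of them.*

We now show that some correction of the usual criterion is necessary. A stationary point $b$ of $b'Ab/2-a'b+\sum_jP(|b_j|)$ satisfies
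$$(a-Ab)_j=\dot P(|b_j|)\operatorname{sgn}(b_j)\quad\text{whenever }b_j\ne0.\tag{4.3}$$

**Theorem 5.** *Fix $\varpi<\infty$, and let $d_0/\sqrt n\to\infty$, $d_0/n\to0$ and $p\ge d_0$. There is a sequence of models with time-independent covariates and $d_0$ nonzero coefficients such that:*

*(i) (C1)–(C3) hold with constants that do not depend on $n$;*

*(ii) every nonzero coefficient is at least $c\min(d_0/n,\,d_0^{-1/2})$;*

*(iii) with probability tending to one, no $b$ with $\operatorname{sgn}(b)=\operatorname{sgn}(\beta_0)$ satisfies (4.3) for any nonnegative $\varpi$-Lipschitz function $\dot P$ on $(0,\infty)$.*

**Remark 4.** The choice $\dot P=0$ covers the oracle estimator, and hence best subset selection and Lin–Ying refitting after any selection rule. The theorem also covers the Lasso, SCAD and MCP with a fixed concavity parameter, and the fixed points of their multistage algorithms. It holds for all penalty levels simultaneously, including data-driven ones.

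If $p\ge n$ and $\sqrt{n\log p}\ll d_0\ll n/\log p$, these models satisfy (4.1) with $\epsilon=1/p$ for large $n$. Thus $\hat\beta$ is sign consistent where all the estimators above fail. At $d_0\asymp n^{2/3}$, they fail with signals of order $n^{-1/3}$.

## 5. Concluding remarks

Under (C1) and (C2) with $p\ge n$, exact selection in the AH model requires signals of order $\sqrt{\log p/n}$ and no separate condition on the number of relevant covariates. Beyond $d_0\asymp\sqrt{n\log p}$, agreement with the oracle Lin–Ying estimator is no longer the right goal.

Our proof relies on a feature emphasized by Zhang et al. (2017): the Hessian does not depend on $\beta$. Because of this, centered noise in the gradient gives centered noise in the solution. The proofs of Theorems 1 and 2 use the survival model only through the bounds on $\Sigma$ and Lemma 1. With $G=xx'$ and $g=xy$ for sub-Gaussian $(x,y)$, they also apply to the best linear predictor in misspecified regression. They do not apply directly to the Cox model.

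We have not removed the factor $\log^3n$ from the sparsity range in Theorem 3. The numerical constants are not optimized, and the tuning depends on the constants in (C1)–(C3). A data-driven choice and the sharp constant in (4.1) remain open.

## 6. Appendix

We prove Lemmas 1–3 and Theorems 1–5. For Bernstein's inequality, nets and sub-Gaussian covariance estimation, see Vershynin (2018, Chapters 2 and 4).

**Proof of Lemma 1.** We have $\beta_0'X=Y_1Y_2(h_1-h_2)$. This gives the bounds on $\beta_0$, and also
$$g-G\beta_0=\int_0^1X\,(dM_1-dM_2).$$
The martingales $M_1$ and $M_2$ are orthogonal. Hence $u'(g-G\beta_0)$ has mean zero and variance $E\int(u'X)^2(h_1+h_2)dt\le2H\|u\|^2$.

There are at most two jumps, so for $q\ge1$,
$$E|u'g|^q\le2^{q-1}E\int|u'X|^q\,d(N_1+N_2)\le2^qH\,E\int|u'X|^qdt.$$
By (C2), $u'g$ is therefore sub-Gaussian with norm at most $C\|u\|$. Finally, let $\|u\|=\|v\|=1$. Jensen's inequality and $2|st|\le s^2+t^2$ give $E\exp(|u'Gv|/\nu^2)\le2$. □

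**Proof of Lemma 2.** Denote the average by $\bar G$.

(i) Let $s=\lceil K^2/\mu^2\rceil$. On each coordinate subspace of dimension $\min(2s,p)$, take a $1/4$-net of the $\|\cdot\|$-unit sphere. The nets have at most $(9p)^{2s}$ points in total. At each point, $|u'(\bar G-\Sigma)u|\le1/400$ with probability at least $1-2e^{-cm}$, by Lemma 1 and Bernstein's inequality. Hence, with probability at least $1-e^{-\ell}$,
$$|u'(\bar G-\Sigma)v|\le\|u\|\|v\|/200\quad\text{for all $s$-sparse }u,v.$$

We extend this by Maurey's sampling argument, as in Oliveira (2016). Given $u\neq0$, let $\tilde u$ be the average of $s$ independent vectors, each equal to $|u|_1\operatorname{sgn}(u_j)e_j$ with probability $|u_j|/|u|_1$. Then $E\tilde u=u$ and
$$E\|\tilde u\|^2\le\|u\|^2+K^2|u|_1^2/s\le\|u\|_\mu^2.$$
Apply the sparse bound to independent $\tilde u$ and $\tilde v$, and take expectations.

(ii) We use the following case of Theorem 1.1 of Brugiapaglia et al. (2021). Let $x_1,\dots,x_m$ be i.i.d. with $|x_i|_\infty\le K$, let $s\ge1$, and let $T\subset\{u:|u|_1\le\sqrt s,\ E(u'x_1)^2\le1\}$. For each $\delta>0$ there are $c,C>0$, depending on $K$ and $\delta$, such that $m\ge Cs\log(ep)\log^2(es)$ implies
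$$P\Big\{\sup_{u\in T}\Big|\frac1m\sum_{i}(u'x_i)^2-E(u'x_1)^2\Big|>\delta\Big\}\le2e^{-cm/s}.$$

Take $s=\mu^{-2}$, $T=\{u:\|u\|_\mu\le1\}$ and $\delta=1/800$. Let $x_i$ be the process $X$ of the $i$th pair, evaluated at an independent uniform time. Call the supremum $\tilde W$, and note that $\tilde W\le K^2s+1$. By Jensen's inequality,
$$W:=\sup_{u\in T}|u'(\bar G-\Sigma)u|\le E(\tilde W\mid\text{data}).$$
Therefore
$$P(W>2\delta)\le\delta^{-1}E(\tilde W-\delta)_+\le1600(K^2s+1)e^{-cm/s}\le e^{-\ell}.$$
By polarization, $W\le1/400$ implies (3.1). □

**Proof of Lemma 3.** We prove a version for matrices, which is needed for Theorem 3. The lemma is the case of one column.

Replace inner products by $\langle U,V\rangle=\sum_k\pi_k(u^k)'v^k$, and absolute values of coordinates by the row norms $|V_j|$. Put $\|V\|^2=\langle V,\Sigma V\rangle$ and $\|V\|_\mu=\|V\|+\mu\sum_j|V_j|$. By (C1) and Minkowski's inequality,
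$$\sum_j|V_j|^2\le\|V\|^2,\qquad\sum_k\pi_k\|v^k\|_\mu^2\le\|V\|_\mu^2.\tag{6.1}$$

Suppose that $Q(o+V)\le Q(o)$. Let $x=\langle V,G_0V\rangle^{1/2}$ and $t=\sum_{j\notin S\cup I}|V_j|$. Consider the joint contribution of $y$ and the penalty to $Q(o+V)-Q(o)$ from row $j$. It is zero on $S\setminus I$, at least $-\lambda|V_j|$ on $I$, and at least $\lambda|V_j|/4$ elsewhere. Hence
$$x^2/2+\lambda t/4\le r\|V\|_\mu.\tag{6.2}$$

By (3.1) and (6.1), $\|V\|\le x+\|V\|_\mu/14$. Also $\mu|S\cup I|^{1/2}\le1/8+\mu r/\lambda\le3/16$. Together these give $\|V\|_\mu\le2x+2\mu t$. Substituting in (6.2) and using $2\mu r\le\lambda/8$, we get
$$x^2/2+\lambda t/8\le2rx.$$
Thus $x\le4r$ and $\mu t\le16\mu r^2/\lambda\le r$, so $\|V\|_\mu\le10r$. The level set $\{Q\le Q(o)\}$ is therefore compact, and both claims follow. □

**Proof of Theorem 1.** Put $\mu=\lambda/(20H)$ and $d=|S|$. We first choose $C_0$ large, and then take $n/\ell$ large.

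By Lemma 1, $d\le H^2/(800\lambda)^2$. Hence $\mu\sqrt d\le1/8$, and $\|v\|_\mu\le9\|v\|/8$ for $v$ supported on $S$. Since $J\le3\ell$, for $0\le k\le J$ we have
$$n_k\ge\frac n{16}\max(2^{-k},J^{-1}),\qquad\frac d{n_k}\le\frac{H^2}{C_0^2},\qquad\frac\ell{n_k}\le\frac{16J\ell}n.\tag{6.3}$$
Our choices make the last two bounds as small as we wish.

*Step 1: the noise.* Let $\hat k$ be the index returned. Put $\Delta^k=b^k-b^{k-1}$ for $1\le k\le\hat k$, and $\Delta^k=0$ for $k>\hat k$. Define
$$\delta^0=g_0-\Sigma\beta_0,\qquad\delta^k=(\Sigma-G_k)\Delta^k,\qquad\zeta^k=\sum_{i=0}^k\delta^i.$$
By (2.4) and induction,
$$c^k=\Sigma\beta_0+(G_0-\Sigma)b^k+\zeta^k,\qquad k\le\hat k.\tag{6.4}$$

Let $\sigma_0=1$ and $\sigma_k=\|\Delta^k\|$. The vector $\Delta^k$ depends only on batches $0,\dots,k-1$. Conditioning on these batches, Lemma 1 and Bernstein's inequality give, for fixed $u$ and $1\le x\le n_k$,
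$$P\big\{|u'\delta^k|>C_1\|u\|\sigma_k\sqrt{x/n_k}\big\}\le2e^{-x}.\tag{6.5}$$

Define a moving target $o^k$, supported on $S$, and its residual $y^k$ by
$$o^k=\beta_{0S}+\Sigma_S^{-1}\zeta_S^k,\qquad y^k=\Sigma(o^k-\beta_{0S})-\zeta^k.$$
Then $y_S^k=0$. For $j\in S$ we have $o_j^k-\beta_{0j}=u_j'\zeta^k$, where $u_j=\Sigma_S^{-1}e_j$ and $\|u_j\|\le1$. For $j\notin S$ we have $y_j^k=u_j'\zeta^k$, where $u_j=\Sigma_S^{-1}\Sigma_{Sj}-e_j$ and $\|u_j\|\le K$.

Apply (6.5) with $x=3\ell$ to these $p$ deterministic vectors. Apply it with $x=2d+3\ell$ to a $1/2$-net, of size at most $5^d$, of the $\|\cdot\|$-unit vectors supported on $S$. Together with Lemma 2(i), this gives an event of probability at least $1-\epsilon$ on which $G_0$ is $\mu$-regular and, for all $j$ and $k$,
$$|u_j'\delta^k|\le C\sigma_k\sqrt{\frac{\ell}{n_k}},\qquad\|\Sigma_S^{-1}\delta_S^k\|\le2C_1\sigma_k\sqrt{\frac{2d+3\ell}{n_k}}\le\frac{\sigma_k}{25}.\tag{6.6}$$
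We work on this event.

By (3.1), the left side of (2.5) lies between $0.9\|\Delta\|_\mu$ and $1.1\|\Delta\|_\mu$. Thus $\sigma_k\le18H2^{-k}$, and (6.3) gives $\sum_k\sigma_k/\sqrt{n_k}\le C/\sqrt n$. Summing (6.6), we obtain for every $k$
$$|o^k-\beta_{0S}|_\infty\le\frac\lambda4,\qquad|y^k|_\infty\le\frac\lambda4,\qquad\|o^k-\beta_{0S}\|\le C\sqrt{\frac{d+\ell}n}.\tag{6.7}$$

If $\omega>H$, the bound $\|\hat\beta\|\le18H$ gives $\|\hat\beta-\beta_0\|\le19H$ and $|\hat S|+|S|\le H^2/\lambda^2$. Then (3.2) holds. From now on, let $\omega\le H$.

*Step 2: contraction.* Put $R_k=\|b^k-o^k\|_\mu$. We show by induction that
$$R_k\le3H4^{-k}+15\omega,\qquad k\le\hat k.\tag{6.8}$$
For $k=0$, (6.6) gives $R_0\le(9/8)(2H+1/25)\le3H$.

Suppose that (6.8) holds for some $k\le\hat k$ with $k<J$. By (6.4),
$$G_0o^k-c^k=y^k+z^k,\qquad z^k=(G_0-\Sigma)(o^k-b^k)-\Sigma\beta_{0,S^c}.\tag{6.9}$$
So we may take $\eta=R_k/200+\omega$ in Lemma 3.

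Let $I=\{j:|b_j^k-o_j^k|>200\lambda\}$, so that $\lambda|I|^{1/2}\le R_k/200$. On $S\setminus I$, (6.7) gives $|b_j^k|\ge400\lambda$, and the weight is zero. Outside $S\cup I$, $|b_j^k|\le200\lambda$, and the weight is at least $1/2$. Moreover $r\le R_k/100+\omega\le1.18H$, so $\mu r\le\lambda/16$. By Lemma 3, $b^{k+1}$ exists and
$$\|b^{k+1}-o^k\|_\mu\le R_k/10+10\omega,\qquad\|b^{k+1}-b^k\|_\mu\le1.1R_k+10\omega.\tag{6.10}$$

If the step is accepted, (6.6) gives $\|o^{k+1}-o^k\|_\mu\le\sigma_{k+1}/20$. Hence $R_{k+1}\le R_k/4+11\omega$, which proves (6.8) for $k+1$.

If the step is rejected, (2.5), (6.8) and (6.10) give $8H2^{-k}<4H2^{-k}+30\omega$. Hence $H2^{-k}<7.5\omega$ and $R_k\le38\omega$.

In all cases, since $4^{-J}\le(\ell/n)^2$,
$$R_{\hat k}\le38\omega+3H(\ell/n)^2.$$
With (6.7), this proves the first inequality in (3.2).

Each $j\in\hat S\triangle S$ has $|\hat\beta_j-o_j^{\hat k}|\ge200\lambda$. Therefore $200\lambda|\hat S\triangle S|^{1/2}\le38\omega+\lambda$. If the set is nonempty, then $199\lambda|\hat S\triangle S|^{1/2}\le38\omega$. This proves the second inequality. □

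**Proof of Theorem 2.** Now $\omega=0$. On the event used above, no step is rejected and $R_k\le3H4^{-k}$ for all $k\le J$. The two error bounds, and the correct signs on $S$, follow from (6.7).

At the last stage the set $I$ is empty, because $R_{J-1}\le12H(\ell/n)^2$. The gradient of the quadratic part at $b^J$ is
$$y^{J-1}+z^{J-1}+G_0(b^J-o^{J-1}).$$
Let $j\notin S$. By (3.1), (6.7) and (6.10), the $j$th entry is at most $\lambda/4+(K+1)R_{J-1}<\lambda/2$ in absolute value. The $j$th weight is at least $1/2$, so the Karush–Kuhn–Tucker conditions force $\hat\beta_j=0$.

Finally, $u'(o^J-\beta_0)=\tilde u'\zeta^J$, where $\tilde u=\Sigma_S^{-1}u_S$ and $\|\tilde u\|\le1$. Apply (6.5) at stage $k$ with $x+k$ in place of $x$. Outside a further event of probability at most $4e^{-x}$,
$$|\tilde u'\zeta^J|\le C\sum_k2^{-k/2}\sqrt{(x+k)/n}\le C'\sqrt{x/n}.$$
Adding $R_J\le3H(\ell/n)^2$ completes the proof. □

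**Proof of Theorem 3.** Let $S$ be the support of $\beta_0$, $d=d_0$ and $\mu=1/(100\sqrt d)$. Taking $c$ small makes $n$ large and $d\ell/m$ small. By Lemma 2(ii), $G_0,\dots,G_L$ are all $\mu$-regular with probability at least $1-\epsilon/4$. The weights $\pi_k$ satisfy
$$\pi_{k+1}\le4\pi_k,\qquad\sqrt{\pi_k}\le\sqrt{2/L}\,\min(1,2^k/n).\tag{6.11}$$
For a real sequence $(s_k)_{k=1}^L$, write $|(s_k)|$ for its row norm.

*Step 1: the target.* In Steps 1 and 2 we condition on batch $0$ only, and assume that $G_0$ is $\mu$-regular. Then $0.99\Sigma_S\le G_{0,S}\le1.01\Sigma_S$. Hence $T=\mathrm{Id}-G_{0,S}^{-1}\Sigma_S$ has operator norm at most $1/99$ for $\|\cdot\|$.

Define $O=(o^1,\dots,o^L)$ recursively, with $o^0=0$ and columns supported on $S$, by requiring that $y^k=G_0o^k-c^k(O)$ vanish on $S$. Put
$$f^k=o^k-\beta_0,\qquad\xi^k=g_k-G_k\beta_0-(G_k-\Sigma)f^{k-1}.$$
Then
$$y^k=G_0(f^k-f^{k-1})+\Sigma f^{k-1}-\xi^k,\qquad f^k=Tf^{k-1}+G_{0,S}^{-1}\xi_S^k.\tag{6.12}$$

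Call $x\in\mathbb R^S$ a *unit functional* if $|x'v|\le\|v\|$ for all $v$ supported on $S$. Every $x$ with $|x|_2\le1$ is one. For a unit functional, (6.12) gives
$$x'f^k=-x'T^k\beta_0+\sum_{i=0}^{k-1}u_i'\xi^{k-i},\qquad u_i=G_{0,S}^{-1}(T')^ix,\tag{6.13}$$
where $|x'T^k\beta_0|\le H\,99^{-k}$ and $\|u_i\|\le2\cdot99^{-i}$.

*Step 2: moments.* Let $q=3\ell$ and
$$F_k=1+\sqrt d\,\sup_x\|x'f^k\|_{L_q},$$
where the supremum is over unit functionals. We use the martingale inequality of Pinelis (1994, Theorem 4.1): for martingale differences $D_i$ and $q\ge2$,
$$\Big\|\sum_iD_i\Big\|_{L_q}\le C\sqrt q\,\Big\|\sum_iE_{i-1}D_i^2\Big\|_{L_{q/2}}^{1/2}+Cq\Big\|\max_i|D_i|\Big\|_{L_q}.$$

Fix a $d$-sparse vector $u$ and real numbers $t_1,\dots,t_L$. Then $\sum_kt_ku'\xi^k$ is a sum of martingale differences, one for each pair. A pair in batch $k$ contributes
$$D_i=(t_k/m)\,u'\{g-G\beta_0-(G-\Sigma)f^{k-1}\},$$
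and it is independent of $f^{k-1}$. We have $|X_S|_2\le K\sqrt d$, $|u'X|\le K\sqrt d\|u\|$ and $(u'Gf)^2\le\int(u'X)^2(X'f)^2dt$. Lemma 1 and Minkowski's integral inequality therefore give
$$\|E_{i-1}D_i^2\|_{L_{q/2}}\le C\frac{t_k^2}{m^2}\|u\|^2F_{k-1}^2,\qquad\|D_i\|_{L_q}\le C\frac{|t_k|}m\sqrt d\,\|u\|F_{k-1}.$$
Since $n^{1/q}\le e$ and $d\ell\le m$, it follows that
$$\Big\|\sum_kt_ku'\xi^k\Big\|_{L_q}\le C\|u\|\sqrt{\ell/m}\,\Big(\sum_kt_k^2F_{k-1}^2\Big)^{1/2}.\tag{6.14}$$

Apply (6.14) to each term of (6.13). When $d\ell/m$ is small,
$$F_k\le1+H\sqrt d\,99^{-k}+\frac15\sum_{i=0}^{k-1}99^{-i}F_{k-1-i}.$$
By induction, $F_k\le2+2H\sqrt d\,2^{-k}$. Thus (6.11) gives $\sqrt{\pi_k}F_{k-1}\le C/\sqrt L$.

Now use (6.14) with $t_k=s_k\sqrt{\pi_k}$, where $s$ ranges over a $1/2$-net of the Euclidean unit sphere in $\mathbb R^L$. The net has at most $5^L$ points, $5^{L/q}\le C$, and $mL\ge n/8$. Hence
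$$\big\|\,|(u'\xi^k)|\,\big\|_{L_q}\le C\|u\|\sqrt{\ell/n}.\tag{6.15}$$

By (6.11), delaying a sequence by $i$ places and filling with zeros multiplies its row norm by at most $2^i$. Also $|(99^{-k})|\le C/n$ and $\sqrt{\pi_1}\le C/n$. So (6.13) and (6.15) give, for every unit functional,
$$\big\|\,|(x'f^k)|\,\big\|_{L_q}+\big\|\,|(x'f^{k-1})|\,\big\|_{L_q}\le C\sqrt{\ell/n}.\tag{6.16}$$

On vectors supported on $S$, the maps $v\mapsto(G_0v)_j/(2K)$ and $v\mapsto(\Sigma v)_j/K$ are unit functionals. By (6.12), (6.15) and (6.16), the row norm $|y_j|$ of $y=(y^1,\dots,y^L)$ therefore has $L_q$ norm at most $C\sqrt{\ell/n}$. Apply (6.16) also to $e_j$ and $\Sigma_S^{1/2}e_j$ for $j\in S$.

Let $B^*$ have all its columns equal to $\beta_0$. For large $C_0$, Markov's inequality and a union bound show that, with probability at least $1-\epsilon/4$,
$$\max_j|y_j|\le\lambda/4,\qquad\max_j|O_j-B_j^*|\le\lambda/4,\qquad\|O-B^*\|\le\lambda\sqrt d/4.\tag{6.17}$$

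*Step 3: contraction.* By Hoeffding's inequality, $|g_0-G_0\beta_0|_\infty\le\lambda/4$ with probability at least $1-\epsilon/4$. We work on the intersection of the three events.

Apply Lemma 3 to the initial Lasso, with $o=\beta_0$, $I=S$ and $\eta=\lambda\sqrt d/4$. Its distance from $\beta_0$ in $\|\cdot\|_\mu$ is at most $12.5\lambda\sqrt d$. By (6.17), $R=\|B-O\|_\mu$ is initially at most $13\lambda\sqrt d$.

Suppose that this bound holds at some iteration. At $O$, the gradient of the quadratic part of (4.2), with respect to $\langle\cdot,\cdot\rangle$, is $y+z$, where
$$z^k=(G_0-G_k)(o^{k-1}-b^{k-1}).$$
By (3.1), (6.1) and (6.11), $|\langle z,V\rangle|\le(R/50)\|V\|_\mu$. Take $I=\{j:|B_j-O_j|>200\lambda\}$. By (4.1) and (6.17), the weights satisfy the conditions of the matrix version of Lemma 3. Moreover $r\le R/200+R/50=R/40$, so $\mu r\le\lambda/16$. Thus the next iterate exists and lies within $R/4$ of $O$.

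After $L/2$ iterations, $R\le13\lambda\sqrt d/n^2\le\lambda/2$. Hence $\max_j|B_j-B_j^*|\le3\lambda/4$, and both conclusions follow. □

**Proof of Theorem 4.** Let the covariates be independent, constant in time and uniform on $\{-4,4\}$, with no censoring before time $1$. In model $j$, the hazard is $1+\theta Z_j/4$, where $\theta=\sqrt{\log p/(8n)}\le1/2$.

Given the covariates, both members of a pair survive with probability at least $e^{-3}$. Hence $\Lambda_{\min}(\Sigma)\ge32e^{-3}>1$. The variable $|u'X|$ is bounded by the absolute value of a Rademacher sum with variance $32|u|_2^2$, so (C2) holds with $\nu=10$. The other conditions are immediate.

For $h\ge1/2$, the Kullback–Leibler divergence of the exponential law with rate $h$ from that with rate $1$ is $\log h-1+1/h\le2(h-1)^2$. Each model is thus within divergence $2n\theta^2=(\log p)/4$ of the model with $\beta_0=0$. Fano's inequality gives the result. □

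**Proof of Theorem 5.** *Step 1: the model.* Let $d=d_0-1$. Let $W=(W^{(1)},W^{(2)})'$ have independent Bernoulli$(1/2)$ entries. Let $U_2,\dots,U_p$ be independent uniform signs, independent of $W$, and put $\bar U=d^{-1}\sum_{j=2}^{d_0}U_j$. The covariates of a subject are
$$W^{(1)};\qquad d^{-1/2}W^{(2)}+U_j-\bar U\quad(2\le j\le d_0);\qquad U_j\quad(j>d_0).$$
Their coefficients are $\theta_1$, $d^{-1/2}$ and $0$, respectively, and $\lambda_0=1$. The hazard is then $1+\theta'W$, with $\theta=(\theta_1,1)'$. Subjects with $W=(1,1)'$ are censored at time $1/2$, and the others at time $1$.

Define, in the model with $\theta_1=0$,
$$\Gamma(t)=EY(t)\cdot\operatorname{Cov}\{W\mid Y(t)=1\},$$
$$D=\int_0^1\Gamma(t)\,dt,\qquad D^*=\int_0^1t\,\Gamma(t)\,dt,\qquad\tau=\int_0^1EY(t)\,dt.$$
The matrix $D$ is positive definite and $\Gamma_{22}>0$. For $t\le1/2$, the entries of $W$ are independent in the risk set. For $t>1/2$, $E(W^{(1)}\mid W^{(2)},Y(t)=1)=(1-W^{(2)})/2$. Thus
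$$\Gamma_{12}(t)=-\tfrac12\Gamma_{22}(t)\,1(t>1/2).$$
It follows that both entries in the first row of $D^{-1}$ are positive. If $t$ has density proportional to $\Gamma_{22}$, then also
$$(D^{-1}D^*)_{12}=-\frac{D_{22}^2}{2\det D}\operatorname{Cov}\{t,1(t>1/2)\}<0.$$
Put $c_0=-(D^{-1}D^*)_{12}/\tau>0$, and choose $\theta_1=c_0d/(2n)$.

At the end we multiply all covariates by a constant $\sigma$ and divide the coefficients by $\sigma$. For large $n$ the hazard is at most $3$, and the smallest eigenvalue of the unscaled covariance matrix is $1/4$. Hence $\Lambda_{\min}(\Sigma)\ge e^{-3}\sigma^2/4$. The covariate vector is coordinatewise bounded and sub-Gaussian, so (i) and (ii) hold for large fixed $\sigma$. In the unscaled coordinates, the Lipschitz constant in (4.3) becomes $\varpi/\sigma^2$. It therefore suffices to prove (iii) in the unscaled model for one sufficiently small $\varpi>0$.

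*Step 2: the oracle.* An orthogonal change of the first $d_0$ coordinates turns the covariates into $(W,F)$ and the coefficients into $(\theta,0)$. Here $F\in\mathbb R^{d-1}$ represents the projection of $(U_2,\dots,U_{d_0})$ onto the orthogonal complement of the constant vector. It is centered, isotropic and sub-Gaussian, has $|F|_2^2\le d$, and is independent of $(W,N,Y)$.

In these coordinates, let $\xi=a-A\beta_0$. Then
$$A_{FW}=\frac1n\sum_iF_i\kappa_i',\qquad\xi_F=\frac1n\sum_iF_im_i,$$
where
$$\kappa_i=\int_0^1Y_i(W_i-\bar W)dt,\qquad m_i=M_i(1)-\int_0^1Y_i\,\frac{\sum_kdM_k}{\sum_kY_k}.$$
The last integral is $o_P(1)$ uniformly in $i$, by Lenglart's inequality, since $EY(1)$ is bounded away from zero.

Let $\bar w(t)=E\{W\mid Y(t)=1\}$. On $\{Y(t)=1\}$ we have $M(t-)=-t(1+\theta'W)$. The law of large numbers, the martingale property and $\theta_1\to0$ give
$$\frac1n\sum_i\kappa_im_i=\int_0^1E[Y(t)\{W-\bar w(t)\}M(t-)]\,dt+o_P(1)=-D^*e_2+o_P(1).\tag{6.18}$$

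Let $x_i,y_i$ be functions of $(W_k,N_k,Y_k)_{k\le n}$ that are bounded by a constant with probability tending to one. Then
$$\frac1{n^2}\sum_{i,k}x_iy_kF_i'F_k=\frac dn\Big\{\frac1n\sum_ix_iy_i+o_P(1)\Big\},\tag{6.19}$$
because the conditional variance of the left side is $O(d^2/n^3+d/n^2)$. In particular, $|\xi_F|_2$ and the operator norm of $A_{FW}$ are at most $C\sqrt{d/n}$ with probability tending to one.

Next,
$$A_{FF}=\frac1n\sum_i\Big(\int_0^1Y_i\,dt\Big)F_i^{\otimes2}-\int_0^1\frac1n\sum_iY_i\,\bar F^{\otimes2}dt.$$
The first term is $\tau\,\mathrm{Id}+o_P(1)$ in operator norm, by sub-Gaussian covariance estimation and $d/n\to0$. The subtracted term is nonnegative definite, with expected trace at most $d/n$. Hence $A_{FF}=\tau\,\mathrm{Id}+o_P(1)$ and
$$\tilde D:=A_{WW}-A_{WF}A_{FF}^{-1}A_{FW}=D+o_P(1).$$

Also $\xi_W=O_P(n^{-1/2})=o_P(d/n)$. By (6.18) and (6.19), the error of the oracle in estimating $\theta$ is
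$$x^o=\tilde D^{-1}(\xi_W-A_{WF}A_{FF}^{-1}\xi_F)=\frac dn\{\tau^{-1}D^{-1}D^*e_2+o_P(1)\}.$$
Thus $\theta_1+x_1^o\le-c_0d/(3n)$ with probability tending to one.

*Step 3: penalized solutions.* We work on an event, of probability tending to one, on which the bounds of Step 2 hold. This event does not depend on $\dot P$.

Suppose that $b$ has the correct signs and satisfies (4.3). Write it as $(\theta+x,\eta)$ in the new coordinates, and write $(\dot P(b_j))_{j\le d_0}$ as $(q_W,q_F)$. Both entries of $q_W$ are nonnegative. The squared distance of $v\in\mathbb R^d$ from the constant vectors is $(2d)^{-1}\sum_{i,j}(v_i-v_j)^2$, so the Lipschitz condition gives $|q_F|_2\le\varpi|\eta|_2$. Equation (4.3) reads
$$A_{WW}x+A_{WF}\eta=\xi_W-q_W,\qquad A_{FW}x+A_{FF}\eta=\xi_F-q_F.$$

For $\varpi\le\tau/4$, the second equation gives $|\eta|_2\le C\sqrt{d/n}\,(1+|x|_2)$. Eliminating $\eta$, we find
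$$x=x^o-\tilde D^{-1}q_W+\rho,\qquad\rho=\tilde D^{-1}A_{WF}A_{FF}^{-1}q_F,$$
with $|\rho|_2\le C\varpi(d/n)(1+|x|_2)$. Hence $|x|_2\le C(1+|q_W|_2)$ for large $n$.

The entries in the first row of $\tilde D^{-1}$ exceed a positive constant $c$. Therefore
$$b_1=\theta_1+x_1\le-\frac{c_0d}{3n}-c|q_W|_2+C\varpi\frac dn(1+|q_W|_2).$$
For small $\varpi$ and large $n$, the right side is negative. This contradicts $b_1>0$. □
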